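# A Simple Time and Space Efficient Junction Tree Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris gave a junction tree architecture for binary variables whose running time does not grow with the degrees of the vertices and whose space is close to that of Shafer-Shenoy propagation. We give a short, self-contained proof of this result in the same model of unit-cost exact arithmetic. Two five-line recursions on ordinary tables give the time bound. Conditioning on a suitable number of variables then gives the space bound. No change of format and no sparse data-structure is needed. The argument allows zero entries. It also removes a factor of the vertex cardinality from the working space, so the total space is within a constant factor of that of Shafer-Shenoy propagation.

## 1 Introduction

The junction tree algorithm finds the marginals of a product of factors by passing messages along a tree whose vertices are sets of variables. Hugin propagation [3] keeps a full table at each vertex and sweeps it once for every neighbour and factor. Shafer-Shenoy propagation [4] keeps only the factors and messages, but is slower at vertices of high degree. For binary variables, Pasteris [1] showed that it suffices to spend time $O(d2^d)$ on each vertex and each factor of cardinality $d\ge 1$, whatever the degrees. The space needed exceeds that of Shafer-Shenoy propagation by a factor at most linear in the largest vertex cardinality.

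The proof in [1] obtains both bounds at once. It moves potentials between three formats, stores them on sparse binary trees, and converts one sparse tree into another while searching a larger tree that is never built. The later version [2], where the architecture is called ARCH-2, also uses two transforms and a sparse format. We know of no other proof.

Our proof treats time and space separately.

- **Time.** Splitting on a variable appears to create three subproblems: one for each value of the variable, and one for the tables that do not contain it. A division (for products) or a subtraction (for marginals) reduces these to two.
- **Space.** If the tables at a vertex have $L$ entries in total, fix all but about $\log L$ of its variables. A full table on the remaining variables then fits in space $O(L)$. Rereading the input for each fixed labelling costs no more than filling that table.

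The ingredients have a history. The message schedule and the reduction to Operation 4 are those of [1], which adapts Hugin propagation. When unrolled, our recursions perform arithmetic of the kind in Yates's algorithm [6], and the cancellations they exploit also underlie the formats of [1] and of Smith and Gogate [5]. Saving a recursive call by subtraction is familiar from Karatsuba multiplication [10]. Filing tables under their first variable comes from bucket elimination [9]. Dechter and El Fattah [7] combine tree-clustering with conditioning to save space. Matching the size of a block to the size of the input is the idea of the linear-space zeta transform of Björklund, Husfeldt, Kaski and Koivisto [8]. Our contribution is to apply these ideas directly to the original tables, which makes the formats and sparse trees unnecessary.

Section 2 fixes notation and Section 3 states the theorem. Section 4 reduces it to an operation at a single vertex, and Section 5 carries out that operation. Section 6 covers factors with zero entries.

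## 2 Definitions

### 2.1 Miscellaneous

The variables are the elements of $V=\{1,\dots,n\}$, where $n\ge1$. Each takes values in $\{0,1\}$. Logarithms have base 2. We write
$$w(d):=(d+1)2^d,\qquad\text{so that}\qquad w(0)=1,\quad w(d)=2^d+2w(d-1). \tag{1}$$

As in [1, 2], arithmetic is exact. Arithmetic operations, comparisons and memory accesses take unit time, and a number or pointer takes unit space.

### 2.2 Potentials

A *table* on $X\subseteq V$ is a function $\Phi:\{0,1\}^X\to\mathbb R$. We call $X$ its *scope* and put $|\Phi|:=|X|$. A table with empty scope is a single number. A *potential* is a non-negative table.

A table on $X$ is also regarded as a function on the labellings of any superset of $X$. Arithmetic on tables is pointwise, and an empty product is 1. We write $\sum_{[Y]}\Phi$ for the sum of $\Phi$ over all values of the variables in $Y$. For a table $\Phi$ on $X$, its *marginal* on $Y\subseteq X$ is $\sum_{[X\setminus Y]}\Phi$.

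If $a$ labels a set $C$, the *slice* $\Phi^a$ is the table on $X\setminus C$ obtained by fixing the variables of $X\cap C$ according to $a$. The *halves* $\Phi^0$ and $\Phi^1$ are the slices that fix the least variable of $X$ to 0 and to 1.

Sets are stored as increasing lists. Tables are stored as arrays in lexicographic order, with the least variable most significant. Fixing an initial segment of the scope therefore selects a contiguous subarray. In particular, a half can be referred to in constant time without copying.

### 2.3 Junction Trees

A *junction tree* on $V$ is a rooted tree $J$ whose vertices are subsets of $V$ with union $V$, and which has the *running intersection property*: the vertices containing any given variable form a connected subtree. We write $r$ for the root and $\downarrow(\Gamma)$ for the set of children of $\Gamma$. The *separator* $S_\Gamma$ is the intersection of $\Gamma$ with its parent, and $S_r:=\emptyset$.

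A *factorisation* assigns to each vertex $\Gamma$ a finite list $F(\Gamma)$ of potentials, called *factors*, whose scopes are subsets of $\Gamma$.

## 3 The Problem and Results

We are given a junction tree $J$ and a factorisation $F$ such that every variable occurs in some factor. Let $P$ be the product of all the factors. The task is to compute
$$\rho(v):=\sum_{[V\setminus\{v\}]}P\qquad\text{for every }v\in V.$$
The total size of the factors and of one table per separator is
$$K:=\sum_{\Gamma\in J}\ \sum_{\Theta\in F(\Gamma)}2^{|\Theta|}+\sum_{\Gamma\in J,\ \Gamma\ne r}2^{|S_\Gamma|}.$$

**Theorem 1.** *For binary variables and non-negative factors as above, and in the model of Section 2.1, all the marginals $\rho(v)$ can be computed in time*
$$O\Bigg(\sum_{\Gamma\in J}\Big(w(|\Gamma|)+\sum_{\Theta\in F(\Gamma)}w(|\Theta|)\Big)\Bigg)$$
*and space $O(K)$.*

This compares with earlier bounds as follows.

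- The time is that of [1]. We use $w(d)$ in place of $d2^d$ only so that empty sets are charged for. The version [2] quotes the time without the term for the factors. That term is absorbed whenever the factors at each vertex $\Gamma$ have $O(2^{|\Gamma|})$ entries in total.
- Hugin propagation spends time of order $(\deg\Gamma+|F(\Gamma)|)2^{|\Gamma|}$ at $\Gamma$. Our term for $\Gamma$ is at most $O(|\Gamma|+1)$ times this, and does not involve the degree.
- The space is that of Shafer-Shenoy propagation. Since $S_\Gamma\subseteq\Gamma$, it is also at most a constant times that of Hugin propagation. At a vertex $\Gamma$ whose factors and messages have $L$ entries, the working space is bounded by $O(|\Gamma|L)$ in [1, 2] and by $O(L)$ here.

In Sections 4 and 5 we take the factors to be strictly positive. Positivity is used only in two divisions, which Section 6 deals with.

## 4 Overview of the Architecture

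Each vertex $\Gamma$ has an inward message $M_\Gamma$ and an outward message $N_\Gamma$, both potentials on $S_\Gamma$. We use the abbreviation
$$Q_\Gamma:=\prod_{\Theta\in F(\Gamma)}\Theta\prod_{\Lambda\in\downarrow(\Gamma)}M_\Lambda .$$
This potential on $\Gamma$ is kept only as its list of terms.

**Algorithm 2.**

1. Visit the vertices with children before parents. At $\Gamma$, set $M_\Gamma\leftarrow\sum_{[\Gamma\setminus S_\Gamma]}Q_\Gamma$.
2. Set $N_r\leftarrow1$ and visit the vertices with parents before children. At $\Gamma$, for all $\Lambda\in\downarrow(\Gamma)$ and $v\in\Gamma$, set
$$N_\Lambda\leftarrow\frac{\sum_{[\Gamma\setminus S_\Lambda]}Q_\Gamma N_\Gamma}{M_\Lambda},\qquad \rho(v)\leftarrow\sum_{[\Gamma\setminus\{v\}]}Q_\Gamma N_\Gamma .$$

The following standard fact shows that the output is correct.

**Lemma 3.** *For every vertex $\Gamma$ we have $Q_\Gamma N_\Gamma=\sum_{[V\setminus\Gamma]}P$.*

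*Proof.* Let $U_\Gamma$ be the union of the vertices in the subtree rooted at $\Gamma$, and let $P_\Gamma$ be the product of the factors in that subtree. By running intersection, no variable of $U_\Gamma\setminus S_\Gamma$ occurs outside the subtree. Hence the sets $U_\Lambda\setminus S_\Lambda$, for $\Lambda\in\downarrow(\Gamma)$, partition $U_\Gamma\setminus\Gamma$, and each can be summed out of its own $P_\Lambda$ separately. Induction from the leaves gives
$$Q_\Gamma=\sum_{[U_\Gamma\setminus\Gamma]}P_\Gamma,\qquad M_\Gamma=\sum_{[U_\Gamma\setminus S_\Gamma]}P_\Gamma .$$
This proves the lemma at the root.

For $\Gamma\neq r$, multiply the factors outside the subtree and sum out $V\setminus U_\Gamma$. The result $H_\Gamma$ depends only on the variables in $S_\Gamma$, so
$$\sum_{[V\setminus\Gamma]}P=Q_\Gamma H_\Gamma,\qquad \sum_{[V\setminus S_\Gamma]}P=M_\Gamma H_\Gamma. \tag{2}$$
If the lemma holds at the parent of $\Gamma$, the numerator defining $N_\Gamma$ is $M_\Gamma H_\Gamma$. Thus $N_\Gamma=H_\Gamma$, and (2) gives the lemma at $\Gamma$. ∎

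Each visit in Algorithm 2 needs several marginals of one product.

**Operation 4.** We are given potentials $\Phi_1,\dots,\Phi_k$, with $k\ge1$, whose scopes $\Delta_1,\dots,\Delta_k$ have union $\{1,\dots,m\}$. The output is the marginal of $\Psi:=\prod_i\Phi_i$ on each $\Delta_i$.

For an instance of this operation put
$$L:=\sum_{i=1}^k2^{|\Delta_i|},\qquad W:=\sum_{i=1}^k w(|\Delta_i|).$$

**Proposition 5.** *Operation 4 can be performed in time $O(w(m)+W)$ and space $O(L)$.*

*Proof of Theorem 1 from Proposition 5.* Every variable occurs in a factor, so $n\le K$. Every variable lies in $\Gamma\setminus S_\Gamma$ for exactly one $\Gamma$, so $\sum_{\Gamma\in J}|\Gamma|=n+\sum_{\Gamma\in J}|S_\Gamma|\le2K$. The tree, factors, messages and outputs therefore fit in space $O(K)$. One reusable array of length $n$ lets us find all separators in linear time, by marking each vertex and scanning its children. The same array lets us rename the variables of a visited vertex $\Gamma$, in order, as $1,\dots,|\Gamma|$.

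At each visit to $\Gamma$, perform Operation 4 on the following potentials:

- the factors in $F(\Gamma)$;
- the messages $M_\Lambda$ for $\Lambda\in\downarrow(\Gamma)$;
- the all-ones table on $S_\Gamma$ in step 1, or $N_\Gamma$ in step 2;
- the all-ones table on $\{v\}$ for each $v\in\Gamma$.

This yields every marginal the visit needs. Here $L\le K+1+2n=O(K)$, and the working space is reused between visits. Including the renaming and the divisions, the visit takes time
$$O\Big(w(|\Gamma|)+\sum_{\Theta\in F(\Gamma)}w(|\Theta|)+\sum_{\Lambda\in\downarrow(\Gamma)}w(|S_\Lambda|)\Big).$$
Since $w(|S_\Lambda|)\le w(|\Lambda|)$ and each vertex has at most one parent, summing over $\Gamma$ gives the stated time. ∎

## 5 Details of the Architecture

We now prove Proposition 5. Sections 5.1 to 5.3 perform Operation 4 by writing out $\Psi$ in full, and Section 5.4 reduces the space.

We keep linked lists numbered $1,\dots,m+1$, called *buckets*. To *file* a table is to put a reference to it in the bucket of its least variable, or in bucket $m+1$ if its scope is empty. This takes constant time. The procedures below are called with argument $v$ only when buckets $1,\dots,v-1$ are empty.

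### 5.1 Products

**Algorithm 6.** $\mathrm{Product}(v)$:

1. Move the contents of bucket $v$ to a local list $T$.
2. If $v=m+1$, return the product of the numbers in $T$.
3. File $\Phi^0$ for each $\Phi\in T$. Set $A\leftarrow\mathrm{Product}(v+1)$.
4. Compute and file $\Phi^1/\Phi^0$ for each $\Phi\in T$. Set $B\leftarrow\mathrm{Product}(v+1)$.
5. Return the table on $\{v,\dots,m\}$ with halves $A$ and $AB$.

**Lemma 7.** *If the filed tables are positive, $\mathrm{Product}(v)$ returns their product as a table on $\{v,\dots,m\}$ and leaves all buckets empty.*

*Proof.* We use downward induction on $v$, the case $v=m+1$ being immediate. Let $G$ be the product of the tables initially in buckets $v+1,\dots,m+1$. It does not depend on $v$. The first recursive call returns $A=G\prod_{\Phi\in T}\Phi^0$ and empties the buckets. The second therefore sees only the quotients, returns $B=\prod_{\Phi\in T}\Phi^1/\Phi^0$, and empties the buckets again. Thus $AB=G\prod_{\Phi\in T}\Phi^1$, and $A$ and $AB$ are the required halves. ∎

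### 5.2 Marginals

Now the filed tables are disjoint output arrays waiting to be filled, and $\Psi$ is any table on $\{v,\dots,m\}$. Writing to a half of an array writes to the array itself.

**Algorithm 8.** $\mathrm{Marginals}(v,\Psi)$:

1. Move the contents of bucket $v$ to a local list $T$.
2. If $v=m+1$, write the number $\Psi$ into each $R\in T$ and return.
3. File $R^0$ for each $R\in T$. Call $\mathrm{Marginals}(v+1,\Psi^0+\Psi^1)$.
4. File $R^1$ for each $R\in T$. Call $\mathrm{Marginals}(v+1,\Psi^1)$.
5. Set $R^0\leftarrow R^0-R^1$ for each $R\in T$.

**Lemma 9.** *$\mathrm{Marginals}(v,\Psi)$ fills each filed array with the marginal of $\Psi$ on the scope of that array, and leaves all buckets empty.*

*Proof.* Again we use downward induction from the immediate case $v=m+1$. Each recursive call empties the buckets.

If the scope of $R$ omits $v$, then $\Psi$ and $\Psi^0+\Psi^1$ have the same marginal on it. Step 3 writes this into $R$, which is not touched again.

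Otherwise $R\in T$, with scope $\{v\}\cup Y$ for some $Y\subseteq\{v+1,\dots,m\}$. After step 4, $R^0$ and $R^1$ hold the marginals on $Y$ of $\Psi^0+\Psi^1$ and $\Psi^1$. After step 5 they hold those of $\Psi^0$ and $\Psi^1$, as required. ∎

### 5.3 The Cost of the Recursions

**Lemma 10.** *Operation 4 can be performed in time $O(w(m)+W)$ and space $O(2^m+L)$.*

*Proof.* File $\Phi_1,\dots,\Phi_k$ and set $\Psi\leftarrow\mathrm{Product}(1)$. Then file an output array on each $\Delta_i$ and call $\mathrm{Marginals}(1,\Psi)$. This is correct by Lemmas 7 and 9. One analysis covers both procedures.

Excluding its recursive calls, a call with argument $v$ takes time
$$O\Big(2^{m+1-v}+\sum_{\Phi\in T}2^{|\Phi|}\Big).$$
There are $2^{v-1}$ such calls for each $v=1,\dots,m+1$, so the first terms add up to $w(m)$. Each filed table enters a list $T$ exactly once. If it has $d$ variables, it contributes $2^d$ there and, when $d\geq1$, causes two tables with $d-1$ variables to be filed. By (1), it and its descendants contribute $w(d)$ in all. The second terms therefore add up to $W$.

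Temporary tables are released when the call that created them returns. The two offspring of a table are processed one after the other. So the descendants of an initially filed table that are in use at any moment form a chain, each half the size of the one before. These chains take space $O(L)$ in total. Besides them, there is at most one active call for each $v$, holding $O(2^{m+1-v})$ numbers. These calls and the $m+1$ bucket headers take space $O(2^m)$. ∎

### 5.4 Conditioning

If $2^m\le L$, Lemma 10 already gives Proposition 5. Otherwise put $b:=\lceil\log L\rceil$, so that
$$b\le m,\qquad L\le2^b<2L. \tag{3}$$
Let $C$ consist of the first $m-b$ variables and $D$ of the last $b$.

**Algorithm 11.** Create an all-zero output array $R_i$ on each $\Delta_i$. For each labelling $a$ of $C$ in turn:

1. Apply Lemma 10 to the slices $\Phi_1^a,\dots,\Phi_k^a$, with the variables of $D$ renumbered $1,\dots,b$. This gives the marginal of $\Psi^a=\prod_i\Phi_i^a$ on each $\Delta_i\cap D$.
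2. For each $i$, add the $i$-th marginal to the slice $R_i^a$.

*Proof of Proposition 5.* Let $y$ label $\Delta_i$. The entry $R_i(y)$ is updated for exactly those $a$ that agree with $y$ on $\Delta_i\cap C$. For such an $a$ it receives the sum of $\Psi(a,z)$ over the labellings $z$ of $D$ that agree with $y$ on $\Delta_i\cap D$. Its final value is thus the sum of $\Psi$ over all extensions of $y$, which is the required marginal.

In one round, advancing $a$, locating the slices and performing step 2 take time $O(L)$, because $m\le\sum_i(|\Delta_i|+1)\le L$. The slices have at most $L$ entries in total, and each has at most $b$ variables. By Lemma 10 and (3), the round takes time
$$O\big((b+1)2^b+(b+1)L\big)=O\big((b+1)2^b\big)$$
and space $O(2^b+L)=O(L)$. The $2^{m-b}$ rounds reuse this space, and together they take time $O((b+1)2^m)=O(w(m))$. ∎

## 6 A Note on Zeros

Now let the factors be non-negative. Only the two divisions need attention.

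**The division in Algorithm 2.** Set $N_\Gamma$ to 0 wherever $M_\Gamma$ is 0. In the proof of Lemma 3 we still have $N_\Gamma=H_\Gamma$ wherever $M_\Gamma\neq0$. If $M_\Gamma(y)=0$, then $Q_\Gamma$ vanishes on every extension of $y$, since these values are non-negative and sum to zero. Hence $Q_\Gamma N_\Gamma=Q_\Gamma H_\Gamma$ everywhere, which is all that the proof requires.

**The division in Algorithm 6.** The proof of Lemma 7 uses only that the entries lie in an abelian group. We count zeros, in the spirit of the formal $\epsilon$ of [1, Section 6], by working in the group $\mathbb R_{>0}\times\mathbb Z$ with
$$(x,s)(y,t):=(xy,\ s+t).$$
Before calling $\mathrm{Product}(1)$, encode each positive entry $x$ as $(x,0)$ and each zero as $(1,1)$. At each labelling, the returned pair $(x,s)$ consists of the product of the non-zero terms and the number of zero terms. The value of $\Psi$ there is $x$ if $s=0$ and is 0 otherwise. We decode in this way before calling $\mathrm{Marginals}$, which works with ordinary real numbers and never divides.

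These changes cost only a constant factor in time and space. This completes the proof of Theorem 1. ∎
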